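# A Short Proof of the Profile Likelihood Formula for the Likelihood-Based Naive Credal Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood-based naive credal classifier compares two classes through a closed formula, due to Antonucci, Cattaneo and Corani, for the profile likelihood of their posterior odds. We give a shorter proof of this formula under the original assumptions: finite variables, complete training data, and a new instance whose missing class is restricted to the two classes being compared. Among models with the same odds, the likelihood ratio to the candidate maximiser is a power of a geometric mean, and the corresponding arithmetic mean is at most one. The proof needs no derivatives and no result on maximum-likelihood estimation. Zero counts and extreme odds are covered by the same computation as the other cases.

**Keywords.** Credal classification, naive Bayes classifier, profile likelihood, inequality of arithmetic and geometric means.

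## 1 Introduction

A *credal classifier* bases its answer on a set of probabilistic models, and may return several classes when these models disagree. The *naive credal classifier* [11] obtains such a set from a family of priors for the *naive Bayes classifier* (NBC). Another option is to retain the models whose likelihood is close enough to the maximum. This idea was applied to the NBC in [1, 3] and to Bayesian networks in [2], and has recently been used for neural predictors [7].

The *likelihood-based naive credal classifier* (LNCC) of Antonucci, Cattaneo and Corani [1] is of the second kind. Its dominance test depends on the *profile likelihood*, that is, the largest likelihood compatible with each value of the posterior odds of two classes. The main result of [1] is a closed formula for this function (their Theorem 2), expressed in a parametrisation of the odds (their Theorem 1). Their proof, the simplest known to us, maximises an auxiliary likelihood with modified counts and then transfers the maximum to the original problem.

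In this paper we prove both theorems from the definitions. We exchange the data for a weighted sample with the same counts, in which each possible record is weighted by its probability under the candidate maximiser, with a correction at two records. For fixed odds the correction cancels against the likelihood of the new instance, up to a constant. What remains is one application of the inequality of arithmetic and geometric means.

The modified counts and the candidate maximiser are taken from [1]. Related work on profile likelihoods in graphical models is in [3], and shifted counts already appear in Madansky's confidence limits for products of binomial parameters [8]. Writing a likelihood ratio as a geometric mean is also a classical device: in logarithmic form it is Hoeffding's formula for multinomial and exponential families [4, 6]. The way the missing class is factored out is familiar from the EM algorithm [9]. Our contribution is the short verification obtained by combining these ideas.

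Section 2 fixes the model. Section 3 states the results, illustrates the argument and compares it with the original one. Section 4 concludes, and the appendix contains the complete proofs.

## 2 Naive Classifiers and Their Likelihood

### 2.1 Naive Bayes Classifier

Consider a class variable with values in a finite set $\mathcal C$, and $m\ge1$ features with values in finite sets $\mathcal F_1,\dots,\mathcal F_m$. A *record* is a joint value $z=(c,f_1,\dots,f_m)$. The data set $\mathcal D$ consists of $d$ complete records. Of these, $n(c)$ have class $c$, and $n(c,f_j)$ have class $c$ and $j$-th feature $f_j$. Any count may be zero.

An NBC is specified by a mass function $(\theta_c)$ on $\mathcal C$ and, for each $c$ and $j$, a mass function $(\theta_{f_j|c})$ on $\mathcal F_j$. The entries are called *chances*, and they may vanish. Let $\Theta$ be the set of all such specifications $\theta$. With $0^0:=1$, the probabilities of a record and of the data are

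$$
P_\theta(z)=\theta_c\prod_{j=1}^m\theta_{f_j|c},
\qquad
P_\theta(\mathcal D)=\prod_{c}\Big(\theta_c^{\,n(c)}\prod_{j=1}^m\prod_{f_j}\theta_{f_j|c}^{\,n(c,f_j)}\Big).
\tag{1}
$$

### 2.2 Likelihood-Based Dominance

Fix an instance $\tilde{\mathbf f}=(\tilde f_1,\dots,\tilde f_m)$ and two distinct classes $c',c''$. Put $z':=(c',\tilde{\mathbf f})$ and $z'':=(c'',\tilde{\mathbf f})$. As in [1, Section 4], the instance enters the likelihood as an observation that is either $z'$ or $z''$:

$$
lik(\theta):=\lambda\,P_\theta(\mathcal D)\,\big[P_\theta(z')+P_\theta(z'')\big],
\tag{2}
$$

where the constant $\lambda>0$ makes the supremum over $\Theta$ equal to one. The posterior odds are

$$
r(\theta):=P_\theta(z')/P_\theta(z'').
$$

Throughout, $x/0:=+\infty$ for $x>0$, and $0/0:=1$. At threshold $\alpha$, the class $c'$ *dominates* $c''$ if the infimum of $r(\theta)$ subject to $lik(\theta)\ge\alpha$ exceeds one. The LNCC returns the undominated classes, following the maximality criterion [10].

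## 3 Profile Likelihood of the Odds

### 3.1 The Closed Formula

Let

$$
a:=-\min_j n(c',\tilde f_j)-\tfrac12,\qquad b:=\min_j n(c'',\tilde f_j)+\tfrac12 .
$$

For $t\in[a,b]$, write $u:=\frac12+t$ and $v:=\frac12-t$. Thus $u+v=1$, although $u$ or $v$ may be negative. Define

$$
p'(t):=[n(c')+u]\prod_{j=1}^m\frac{n(c',\tilde f_j)+u}{n(c')+u},
$$

$$
l'(t):=[n(c')+u]^{n(c')}\prod_{j=1}^m\frac{[n(c',\tilde f_j)+u]^{n(c',\tilde f_j)}}{[n(c')+u]^{n(c')}} .
$$

Define $p''(t)$ and $l''(t)$ in the same way, with $c''$ and $v$ in place of $c'$ and $u$. The following are Theorems 1 and 2 of [1].

**Theorem 1.** *The function $p'/p''$ is a continuous, strictly increasing bijection from $[a,b]$ onto $[0,+\infty]$. In particular, for every $\theta\in\Theta$ exactly one $t\in[a,b]$ satisfies $r(\theta)=p'(t)/p''(t)$.*

The sets $\Theta_t:=\{\theta\in\Theta: r(\theta)=p'(t)/p''(t)\}$ therefore partition $\Theta$. The profile likelihood is $L(t):=\sup_{\theta\in\Theta_t}lik(\theta)$.

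**Theorem 2.** *For the likelihood (2), there is a constant $\gamma\in(0,+\infty)$ such that*

$$
L(t)=\gamma\; l'(t)\,l''(t)\,\big[p'(t)+p''(t)\big]\qquad\text{for all } t\in[a,b].
$$

A small example shows the mechanism of the proof.

**Example 1.** *Take two classes and two Boolean features. Let $\mathcal D$ consist of $(c',1,1)$, $(c',0,0)$ and $(c'',0,0)$, and let $\tilde{\mathbf f}=(1,1)$. Even odds correspond to $t=-\frac12$. For an NBC $P$ with these odds, the likelihood is*

$$
2\lambda\,P(c',1,1)\,P(c',0,0)\,P(c'',0,0)\,P(c'',1,1).
$$

*Every NBC satisfies $P(c,1,1)P(c,0,0)=P(c,1,0)P(c,0,1)$. The likelihood therefore equals $2\lambda\prod_z P(z)^{1/2}$, with the product over all eight records. Eight nonnegative numbers of sum one have the largest product when they are equal. Hence the uniform distribution, itself an NBC with even odds, is the maximiser.*

In general the exponents are not equal. They are proportional to the probabilities of the candidate maximiser, which is exactly what the weighted inequality of the means requires.

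### 3.2 Comparison with the Original Proof

The proof of Theorem 2 in [1] introduces the auxiliary function

$$
P_\theta(\mathcal D)\,P_\theta(z')^{u}\,P_\theta(z'')^{v}.
$$

It maximises this function over $\Theta$ by invoking the maximum-likelihood estimate of an NBC with non-integer counts, which rests on $1+m|\mathcal C|$ multinomial maximisations. It then deduces that the same point maximises each of the two summands of (2) on $\Theta_t$, and adds the two conclusions.

Our proof uses the same counts, and the product in identity (5) below is the auxiliary function in another form. The argument is simpler in three respects.

- *One inequality.* The product in (5) runs over whole records, and its bound holds for every joint distribution. The naive structure plays no role in that bound. There are no maximisations over the individual chances, and the two summands are never separated.
- *No additional case at the endpoints.* On $\Theta_a$ with $a<-\frac12$, the auxiliary function contains a negative power of zero. The transfer step then needs a further argument, which is easy but is not given in [1]. In (5) the signs of $u$ and $v$ are reversed, and negative powers of zero cannot occur.
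- *No calculus.* For Theorem 1, cancelling one factor replaces the differentiation and the two-case limit computation of [1].

## 4 Conclusions and Outlooks

We have proved the profile likelihood formula of the LNCC on the whole interval $[a,b]$, by counting exponents and comparing two means. The proof also gives the exact loss of likelihood of any other model with the same odds, through the equality in (6).

Two assumptions of the original theorem are used in an essential way: the training records are complete, and the new instance is shared between two classes only. We make no claim about incomplete training data, or about the likelihood in which the instance is summed over three or more classes. It would be of interest to find comparable identities in those settings.

## Appendix

The only result we quote is the weighted inequality of arithmetic and geometric means [5, Theorem 9]: for finitely many $x_i\ge0$ and weights $w_i>0$ of sum one, $\prod_i x_i^{w_i}\le\sum_i w_ix_i$.

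**Proof of Theorem 1.** Number the features so that $n(c',\tilde f_1)$ is the smallest of the counts $n(c',\tilde f_j)$. Then $n(c',\tilde f_1)+u=t-a$, and cancelling the first denominator in $p'$ gives

$$
p'(t)=(t-a)\prod_{j=2}^m\frac{n(c',\tilde f_j)+u}{n(c')+u}.
$$

(If that denominator vanishes, both sides are zero.) Each fraction lies in $[0,1]$. For $t>a$ it is positive, continuous and nondecreasing, since it equals $1-k/(n(c')+u)$ for a constant $k\ge0$. So $p'$ is continuous on $[a,b]$ and increases strictly from $p'(a)=0$. By symmetry, $p''$ is continuous and decreases strictly to $p''(b)=0$. Their ratio thus increases continuously and strictly from $0$ to $+\infty$. □

**Proof of Theorem 2.** Fix $t\in[a,b]$.

*The candidate.* Add to $\mathcal D$ the record $z'$ with weight $u$ and the record $z''$ with weight $v$, and call the resulting counts $n_t$. They are nonnegative because $a\le t\le b$, and the total weight is $d+1$. Their relative frequencies

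$$
\hat\theta_c:=\frac{n_t(c)}{d+1},\qquad \hat\theta_{f_j|c}:=\frac{n_t(c,f_j)}{n_t(c)}
$$

define an NBC $Q:=P_{\hat\theta}$, where the mass functions conditional on $c$ are chosen arbitrarily if $n_t(c)=0$. Its marginals satisfy

$$
(d+1)\,Q(c)=n_t(c),\qquad (d+1)\,Q(c,f_j)=n_t(c,f_j).
\tag{3}
$$

Substitution in (1) gives

$$
Q(z')=\frac{p'(t)}{d+1},\qquad Q(z'')=\frac{p''(t)}{d+1},\qquad Q(\mathcal D)=K\,l'(t)\,l''(t),
\tag{4}
$$

with $K>0$ independent of $t$. Indeed, as $\sum_{f_j}n(c,f_j)=n(c)$,

$$
Q(\mathcal D)=(d+1)^{-d}\prod_c\bigg(n_t(c)^{n(c)}\prod_{j=1}^m\frac{\prod_{f_j}n_t(c,f_j)^{n(c,f_j)}}{n_t(c)^{n(c)}}\bigg),
$$

where a class with $n_t(c)=0$ contributes $0^{n(c)}$ to both sides. The counts that depend on $t$ produce $l'l''$, and each unchanged count $k$ produces positive constants $k^{\pm k}$.

By (2) and (4), $\hat\theta\in\Theta_t$, and $lik(\hat\theta)$ has the asserted form with $\gamma=\lambda K/(d+1)$. It remains to show that $lik(\theta)\le lik(\hat\theta)$ for $\theta\in\Theta_t$. Write $P:=P_\theta$. We may assume $P(z')+P(z'')>0$, since otherwise $lik(\theta)=0$.

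*The identity.* With the product taken over all possible records,

$$
P(\mathcal D)=P(z')^{-u}\,P(z'')^{-v}\prod_z P(z)^{(d+1)Q(z)}.
\tag{5}
$$

To see this, expand the right-hand side into chances. By (3), the product over $z$ gives $\theta_c$ the exponent $n_t(c)$ and $\theta_{f_j|c}$ the exponent $n_t(c,f_j)$. The first two factors remove the added weights, leaving the exponents in (1). Adding exponents is legitimate because zero is never raised to a negative power: by Theorem 1, $P(z')=0$ forces $t=a$ and so $u\le0$, while $P(z'')=0$ forces $t=b$ and so $v\le0$.

*The inequality.* Multiply (5) by $\lambda[P(z')+P(z'')]$. Since $u+v=1$, we obtain

$$
lik(\theta)=\lambda\,q^{-u}(1-q)^{-v}\prod_z P(z)^{(d+1)Q(z)},
\qquad q:=\frac{P(z')}{P(z')+P(z'')}.
$$

The number $q$ is determined by the odds, so the same formula holds for $\hat\theta$ with the same finite factor in front of the product. Therefore, with $z$ now ranging over the records such that $Q(z)>0$,

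$$
lik(\theta)=lik(\hat\theta)\,\bigg[\prod_z\Big(\frac{P(z)}{Q(z)}\Big)^{Q(z)}\bigg]^{d+1}
\le lik(\hat\theta)\,\Big[\sum_z P(z)\Big]^{d+1}
\le lik(\hat\theta),
\tag{6}
$$

by the inequality of the means with weights $Q(z)$. □

## References

[1] A. Antonucci, M. Cattaneo, and G. Corani. Likelihood-based naive credal classifier. In *ISIPTA '11*. SIPTA, 2011.

[2] A. Antonucci, M. Cattaneo, and G. Corani. Likelihood-based robust classification with Bayesian networks. In *IPMU 2012*, Part III, pages 491–500. Springer, 2012.

[3] M. Cattaneo. Likelihood-based inference for probabilistic graphical models: Some preliminary results. In *PGM 2010*, pages 57–64. HIIT Publications, 2010.

[4] B. Efron. *Exponential Families in Theory and Practice*. Cambridge University Press, 2022.

[5] G.H. Hardy, J.E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

[6] W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Ann. Math. Stat.*, 36:369–401, 1965.

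[7] P. Hofman, T. Löhr, M. Muschalik, Y. Sale, and E. Hüllermeier. Efficient credal prediction through decalibration. arXiv:2603.08495, 2026.

[8] A. Madansky. Approximate confidence limits for the reliability of series and parallel systems. *Technometrics*, 7:495–503, 1965.

[9] R.M. Neal and G.E. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, pages 355–368. Kluwer, 1998.

[10] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.

[11] M. Zaffalon. The naive credal classifier. *J. Stat. Plann. Inference*, 105:5–21, 2002.
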